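\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Jlo}{\underline{J}}
\newcommand{\Jup}{\overline{J}}
\newcommand{\Jhat}{\widehat{J}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}

\title{\bf Incremental Sampling at the Minimax Rate for a Class of\\ Diffusions with Controlled and Degenerate Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discounted exit-time control of a diffusion in a smooth bounded domain of $\R^d$. The drift and the noise both depend on the control, which ranges over a finite set ($m=0$) or the cube $[0,1]^m$. We assume Lipschitz dynamics, an $s$-H\"older cost rate, a $C^2$ terminal cost, a barrier at the boundary, and either a sufficiently strong discount or nondegenerate noise. We give an anytime algorithm that, after $n$ random samples of the problem data, almost surely approximates the optimal cost with uniform error $O((\log n/n)^{s/(d+m)})$. It also returns a randomized controller with memory that is optimal up to the same error. No method based on such samples has a better rate on this class. For fixed dimensions and up to logarithmic factors, the algorithm uses space $O(n)$ and time $O(n^{4/(d+m)})$ per sample. For Lipschitz data, the worst-case cost of accuracy $\epsilon$ therefore lies between $\epsilon^{-(d+m)}$ and $\epsilon^{-(d+m+4)}$, up to such factors. The published bounds for monotone schemes with degenerate controlled noise call for at least $\epsilon^{-2d}$ states. The gain comes from replacing the approximating Markov chain by a flow of small densities, each of which is transported exactly over an exponential holding time.
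\end{abstract}

\section{Introduction}

Controlled diffusions are a standard model of decisions under uncertainty in robotics, finance and operations research. They can rarely be optimized in closed form, so it is natural to ask how much computation a given accuracy $\epsilon$ requires. For discrete-time problems with Lipschitz transition densities, Chow and Tsitsiklis~\cite{CT89,CT91} determined the exponent of $1/\epsilon$, and Rust~\cite{Rust} showed how random sampling can lower it. In continuous time, nonlinear Monte Carlo methods are efficient for semilinear equations, where the noise is not controlled~\cite{HJK,RLP}. When the noise is controlled and may degenerate, the known upper and lower bounds are far apart.

The standard methods in that case are Markov chain approximations~\cite{KD}, or equivalently monotone schemes for the Bellman equation. Lipschitz data on a $d$-dimensional domain are determined to accuracy $\epsilon$ by their values at $\epsilon^{-d}$ states. A chain on these states, however, must round its position at every step, and so adds noise of its own. A fixed stencil cannot even represent all covariance matrices~\cite{MW}. For controlled, state-dependent noise, the published error bounds have order $1/5$ in the mesh size in general~\cite{BJ,PR}. They have order $1/2$ when the noise decomposes along fixed grid directions~\cite{K05,DK}, and order $2/3$ in a uniformly nondegenerate setting~\cite{K14}. These orders correspond to $\epsilon^{-5d}$, $\epsilon^{-2d}$ and $\epsilon^{-3d/2}$ states. In each case the dimension is multiplied by a constant larger than one.

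Huynh, Karaman and Frazzoli~\cite{HKF} proposed to build the chain incrementally from random samples. Their iMDP algorithm uses space $O(n)$ and time $O(n^\theta\log n)$ in iteration $n$, for a chosen $\theta\in(0,1]$. For an $s$-H\"older cost rate, they state the error bound $O((\log n/n)^{s/(2d)})$ for the exact solutions of their discrete problems. They give no rate for the computed values or controls. This leaves open whether an algorithm with such a budget can extract all the accuracy that its samples contain.

We show that it can, under Assumptions A1--A3 of Section~\ref{sec:problem}: Lipschitz dynamics and regular costs, a boundary barrier, and either a strong discount or nondegenerate noise. Let $m$ be the dimension of the control set and let $D=d+m$. Our algorithm, called iFlow, has uniform error $O((\log n/n)^{s/D})$ almost surely, both in the value it computes and in the cost of its controller on the original system. For finite control sets this is the square of the bound in~\cite{HKF}. Up to logarithmic factors, the space is $O(n)$ and the time per iteration is $O(n^{\theta})$, with $\theta=3/D$ if $m\ge1$ and $\theta=4/D$ if $m=0$. A matching lower bound shows that the error rate is optimal on the class.

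The substance of the result is computational, since with unlimited time one could interpolate the samples and solve the interpolated problem. For $s=1$, the exponent of $1/\epsilon$ in the complexity lies between $D$ and $D+4$. Thus continuous time costs at most an additive constant in the exponent. For finite control sets, the space needed is asymptotically smaller than the three meshes above in every dimension. The running time is smaller than the size of those meshes once $d\ge2$, $d\ge5$ and $d\ge9$, respectively. The dimensions are fixed throughout, and the constants depend on them.

The closest earlier methods are based on the linear program for occupation measures~\cite{FV,KS}, which has been discretized by moments~\cite{LHPT} and by finite elements~\cite{VS}. For large Markov decision processes, Abbasi-Yadkori, Bartlett and Malek~\cite{ABM} restrict the occupation measure to a low-dimensional family, penalize the $\ell^1$ violation of flow balance, and read a policy off the result. We follow that pattern. We also use Krylov's idea of shaking the coefficients before smoothing~\cite{K00}, uniformization~\cite{Lippman}, control with a guide~\cite{KrS}, couplings of diffusions~\cite{LR,Eberle}, and Sherman's algorithm for box-simplex games~\cite{Sherman}. The new ingredients are a family of about $n$ densities that are transported without discretization error and can carry a near-optimal flow, and a halving procedure that turns average guarantees into uniform ones.

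Section~\ref{sec:problem} defines the problem. Section~\ref{sec:flow} introduces the approximation, and Section~\ref{sec:alg} describes the algorithm. The results are stated in Section~\ref{sec:analysis}, and Section~\ref{sec:concl} discusses their limits. The proofs are in the Appendix.

\section{Problem Definition}\label{sec:problem}

\paragraph{Stochastic Dynamics}
Let $S\subset\R^d$ be the closure of a bounded open set $S^o$ with $C^2$ boundary. The control set $U$ is either $[0,1]^m$ with $m\ge1$, or a finite subset of a Euclidean space, in which case we put $m=0$. Let $D=d+m$. An \emph{admissible control} is a progressively measurable $U$-valued process $u$ on some filtered probability space carrying a $d_w$-dimensional Brownian motion $w$. The state obeys
\begin{equation}\label{eq:sde}
dx(t)=f(x(t),u(t))\,dt+F(x(t),u(t))\,dw(t)
\end{equation}
until its exit time $\tau$ from $S^o$, and is frozen afterwards. We write $\cL^u=f(\cdot,u)\cdot\nabla+\frac12\operatorname{tr}(FF^T(\cdot,u)\nabla^2)$. Vector norms are Euclidean and matrix norms are Frobenius, unless indicated otherwise.

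\paragraph{Cost-to-go Function}
For a discount rate $\lambda>0$, the cost of $u$ from $x(0)=x$ is
\[
J_u(x)=\EE\Big[\int_0^\tau e^{-\lambda t}g(x(t),u(t))\,dt+e^{-\lambda\tau}h(x(\tau))\Big].
\]
A discounted term at an infinite time is zero. The optimal cost $J^*(x)$ is the infimum of $J_u(x)$ over admissible controls.

\paragraph{Assumptions}
The following conditions are in force throughout.
\begin{itemize}
\item[A1.] Each of $f$ and $F$ is $L$-Lipschitz on $S\times U$ for the distance $|x-x'|+|u-u'|$. The function $g$ is $s$-H\"older for this distance, with $0<s\le1$, and $h\in C_b^2(\R^d)$.
\item[A2.] There is $\psi\in C_b^2(\R^d)$ with $\psi\ge0$ on $S$, $\psi=0$ on $\partial S$, and $\cL^u\psi-\lambda\psi\le-1$ on $S$ for all $u\in U$.
\item[A3.] Either (a) $\lambda>s(L+L^2/2)$, or (b) $FF^T\succeq c_0I$ on $S\times U$ for some $c_0>0$.
\end{itemize}
Case (a) places no restriction on the rank of $F$. Case (b) is the nondegenerate setting of~\cite{HKF}, and allows any $\lambda>0$.

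Assumption A2 is the usual barrier condition; compare~\cite{DK}. It is automatic when $FF^T$ is uniformly positive definite near $\partial S$. To see this, let $\varrho$ be the signed distance to $\partial S$, positive inside, and put $\psi_0=t_0^3-(t_0-\varrho)_+^3$. For small $t_0$ we have $\cL^u\psi_0\le C(t_0-\varrho)_+^2-c(t_0-\varrho)_+$ on $S$. So $\cL^u\psi_0-\lambda\psi_0$ is negative on the compact set $S\times U$, and it suffices to rescale $\psi_0$ and cut it off outside $S$.

\paragraph{Samples and Model of Computation}
The algorithm sees the data only through samples. An \emph{interior sample} is a pair $(z_i,u_i)\in S\times U$ together with the values $f_i,F_i,g_i$ of $f,F,g$ there. A \emph{boundary sample} is a point $b_k\in\partial S$ together with $h(b_k)$. The samples are \emph{$\delta$-dense} if every $(x,u)\in S\times U$ has an index $i$ with $|x-z_i|\le\delta$ and $|u-u_i|\le\delta$, and every point of $\partial S$ is within $\delta$ of some $b_k$.

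Arithmetic operations, rounding, elementary functions and random variates have unit cost. The constants $C,c,\delta_0$ depend only on $S,U,d_w,\lambda,s$, the constants in A1--A3, the suprema of $|f|,|F|,|g|$, and the $C^2$ norms of $h$ and $\psi$. The notation $\tO$ hides such constants and a power of $\log(n/\delta)$, where $n$ is the number of samples and the power depends on $d$.

\section{Flow Approximation}\label{sec:flow}

Fix $n$ samples that are $\delta$-dense, where $\delta\le\delta_0$ and $\delta_0$ is sufficiently small. Put
\[
\ell=\lceil\log^2(1/\delta)\rceil,\qquad \omega=\frac\delta\ell,\qquad \eta=\frac\omega\ell,\qquad \kappa=\frac{\ell}{\omega^2},\qquad \beta=1-\frac\lambda\kappa,\qquad M=2\Big(\frac\kappa\lambda+1\Big).
\]
Up to logarithms, $\omega$ and $\eta$ equal $\delta$, while $\kappa$ and $M$ equal $\delta^{-2}$. Let $\Lambda=\eta\Z^d$. Define the probability densities
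\[
\varphi(x)=\prod_{j=1}^d\frac{\sech(x_j/\omega)}{\pi\omega},\qquad
\Phi(x)=(\varphi*\varphi)(x)=\prod_{j=1}^d\frac{2x_j}{\pi^2\omega^2\sinh(x_j/\omega)}.
\]
Sample $i$ determines the constant-coefficient operator $\cL_i=f_i\cdot\nabla+\frac12\operatorname{tr}(F_iF_i^T\nabla^2)$, with formal adjoint $\cL_i^*$. It also determines the random step $\Delta_i=f_iT+F_iw(T)$, where the holding time $T$ is exponential with rate $\kappa$ and independent of $w$.

\begin{lemma}\label{lem:step}
The function $\pi_i=\varphi-\kappa^{-1}\cL_i^*\varphi$ is a probability density, and $\frac12\varphi\le\pi_i\le\frac32\varphi$. If $X$ has density $\pi_i$ and is independent of $\Delta_i$, then $X+\Delta_i$ has density $\varphi$.
\end{lemma}

The identity is exact, whatever the rank and orientation of $F_i$. Positivity of $\pi_i$ uses the exponential tails of $\varphi$, and would fail for a Gaussian. The Fourier transform of $\varphi$ also decays exponentially, which will let us replace integrals by sums over $\Lambda$.

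\paragraph{Options and Flows}
An \emph{option} $a$ is centered at a site $y\in\Lambda$. It takes in a density $p_a$, gives out a density $q_a$ of mass less than one, and costs $c_a$. There are two kinds.
\begin{itemize}
\item A \emph{move} is a pair $a=(y,i)$ such that $|y-z_i|\le3\delta$ and $y$ is farther than $8\delta$ from every boundary sample. It has
\[
p_a=\pi_i(\cdot-y),\qquad q_a=\beta\varphi(\cdot-y),\qquad c_a=g_i/\kappa.
\]
\item A \emph{stop} is a pair $a=(y,k)$ such that $|y-b_k|\le12\delta$. It has
\[
p_a=\varphi(\cdot-y),\qquad q_a=0,\qquad c_a=h(b_k).
\]
\end{itemize}
There are $\tO(n)$ options. A \emph{flow} is a vector $\mu=(\mu_a)$ with $\mu_a\ge0$ and $\sum_a\mu_a\le M$. Its imbalance for the starting point $z$ is the function
\[
R_{z,\mu}=\Phi(\cdot-z)+\sum_a\mu_a(q_a-p_a).
\]
A tilde, as in $\tilde p_a$ or $\widetilde R_{z,\mu}$, means that every kernel is set to zero at distances greater than $\delta$ from its center. For $v:\Lambda\to[-1,1]$, define
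\begin{equation}\label{eq:game}
G_z(\mu,v)=\sum_a\mu_ac_a+\ell^2\eta^d\sum_{x\in\Lambda}v(x)\widetilde R_{z,\mu}(x).
\end{equation}
For a finite set $Z'\subset S$, let $G_{Z'}$ and $R_{Z',\mu}$ be the averages of $G_z$ and $R_{z,\mu}$ over $z\in Z'$. Then $\max_vG_{Z'}(\mu,v)$ is the cost of the flow plus an $\ell^1$ penalty on its imbalance. It can be minimized by the following known result.

\begin{theorem}[Sherman~\cite{Sherman}; see also~\cite{JT}]\label{thm:sherman}
Let $A$ be a $K\times N$ matrix with $E$ nonzero entries, whose rows have $\ell^1$ norm at most $B$. Let $G(p,v)=p^TAv+b\cdot p+b'\cdot v$, where $p$ ranges over the probability simplex and $v$ over $[-1,1]^N$. For $0<\epsilon\le B$, a deterministic algorithm finds $(p,v)$ with
\[
\max_{v'}G(p,v')-\min_{p'}G(p',v)\le\epsilon .
\]
Up to logarithmic factors, it uses $O((E+K+N)B/\epsilon)$ operations and space $O(E+K+N)$.
\end{theorem}

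\section{The iFlow Algorithm}\label{sec:alg}

\subsection{Primitive Procedures}

\subsubsection{Solving the Game}
The procedure ${\tt SolveGame}(Z')$ applies Theorem~\ref{thm:sherman} to $G_{Z'}$, regarding $\mu/M$ together with one slack coordinate as a point of a simplex. It obtains $(\mu,v)$ with duality gap at most $\delta$. It returns $\mu$ and the numbers
\[
\Jlo(z)=\min_{\mu'}G_z(\mu',v),\qquad z\in Z'.
\]
The part of $G_z$ that depends on $\mu'$ is linear and is the same for every $z$. So one pass over the options finds the minimizer, and
\begin{equation}\label{eq:gap}
\frac1{|Z'|}\sum_{z\in Z'}\Jlo(z)=\min_{\mu'}G_{Z'}(\mu',v)\ge\max_{v'}G_{Z'}(\mu,v')-\delta .
\end{equation}

\subsubsection{Choosing an Option}
Given a flow $\mu$ and a point $x\in\R^d$, let $P(x)=\sum_a\mu_a\tilde p_a(x)$. The procedure ${\tt Choose}(\mu,x)$ returns \emph{abort} if $P(x)=0$. Otherwise it returns option $a$ with probability $\mu_a\tilde p_a(x)/P(x)$.

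It works by rejection. Draw a site $y$ within $\delta$ of $x$, with probability proportional to $\varphi(x-y)$ times the total flow of the options at $y$. Draw an option $a$ at $y$ with probability proportional to $\mu_a$. Accept it with probability $p_a(x)/(2\varphi(x-y))$, which lies in $[\frac14,\frac34]$ by Lemma~\ref{lem:step}.

\subsubsection{Evaluating a Flow}
A flow $\mu$ defines a killed Markov chain on $\R^d$. At $x$, call ${\tt Choose}(\mu,x)$. On abort, pay $\ell$ and terminate. On a stop $a$, pay $c_a$ and terminate. On a move $a=(y,i)$, pay $c_a$, then terminate with probability $1-\beta$ and otherwise continue from $x+\Delta_i$. Let $W_\mu(x)$ be the expected total payment, and put
\[
\Jup_\mu(z)=\int W_\mu(x)\Phi(x-z)\,dx .
\]
The procedure ${\tt Evaluate}(\mu,z)$ estimates $\Jup_\mu(z)$. It returns the median of $\ell$ averages, each taken over $\lceil\ell^3\delta^{-2}\rceil$ independent runs with initial density $\Phi(\cdot-z)$.

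\subsection{Algorithm Description}

Partition $\R^d$ into cubes of diameter $\delta$, and keep one sampled state $z_i$ from each cube that contains any. These states are the \emph{roots}, and they form a set $Z$ of size $O(\delta^{-d})$. Every $x\in S$ has a root $z(x)$ within distance $2\delta$.

A solution of the game is accurate only on average over its starting points. The following procedure identifies half of the roots at which it is accurate, and repeats on the others.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
{\bf Procedure} ${\tt Solve}(\text{samples},\delta)$
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Build the options and the roots. Set $Z'\leftarrow Z$.
\item While $Z'\ne\emptyset$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Compute $(\mu,\Jlo)\leftarrow{\tt SolveGame}(Z')$.
\item For each $z\in Z'$, set $\Jhat(z)\leftarrow{\tt Evaluate}(\mu,z)$.
\item Remove from $Z'$ the $\lceil|Z'|/2\rceil$ roots with the smallest values of $\Jhat(z)-\Jlo(z)$. For each of them, store $\Jhat(z)$ and a pointer $\mu^z$ to $\mu$.
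\end{enumerate}
\item Answer a query $x\in S$ with the value $\Jhat(z(x))$ and the flow $\mu^{z(x)}$.
\end{enumerate}}}
\medskip

In each iteration, iFlow draws one interior sample and one boundary sample, independently and uniformly. Let $\delta_n=\gamma(\log n/n)^{1/D}$, where $\gamma$ is a sufficiently large constant depending only on $S$ and $U$. At iteration $2^j$, the algorithm starts ${\tt Solve}$ on the samples drawn so far, with $\delta=\delta_{2^j}$. It spreads this work evenly over the next $2^j$ iterations, and then publishes the result. We write $J_n(x)$ for the published answer to the query $x$ at iteration $n$. In the finitely many early rounds where $\delta$ is too large for the procedures to be defined, any default answer may be published.

\subsection*{Complexity of iFlow}
Each option has $O((\delta/\eta)^d)=\tO(1)$ nonzero entries in~\eqref{eq:game}. The options can be listed by visiting the sites near each sample and sorting. So the game has size $\tO(n)$ and is built in that time. Its rows have $\ell^1$ norm $O(M\ell^2)=\tO(\delta^{-2})$, and therefore ${\tt SolveGame}$ takes time $\tO(n\delta^{-3})$.

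With tables of cumulative flows, one trial of ${\tt Choose}$ takes time $\tO(1)$. We cap each rejection loop at $\ell$ trials and each run of the chain at $\lceil\ell\kappa/\lambda\rceil$ steps. A run that reaches a cap returns zero. Then ${\tt Evaluate}$ takes time $\tO(\delta^{-4})$. The loop in ${\tt Solve}$ has $O(\log(1/\delta))$ rounds. Hence ${\tt Solve}$ uses
\begin{equation}\label{eq:cost}
\text{time }\ \tO\big(n\delta^{-3}+\delta^{-d-4}\big)\qquad\text{and}\qquad\text{space }\ \tO(n).
\end{equation}

\subsection{Feedback Control}\label{sec:control}

The controller keeps an internal state $Y(t)\in\R^d$, called the \emph{guide}. While sample $i(t)$ is in use, the guide obeys
\begin{equation}\label{eq:guide}
dY(t)=f_{i(t)}\,dt+F_{i(t)}\,d\tilde w(t).
\end{equation}
Under A3(a), we take $\tilde w=w$. Under A3(b), we make the two noises independent in one direction whenever the guide and the state separate. Put $r=5\delta$ and $\zeta=x-Y$. Let $\mathbf e$ be the unit vector in the direction of $F_i^T(F_iF_i^T)^{-1}\zeta$, where $i=i(t)$. Let $\alpha$ be the piecewise linear function of $|\zeta|$ that equals $0$ up to $r$ and $\pi/2$ from $2r$ on. With an auxiliary scalar Brownian motion $w'$, set
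\begin{equation}\label{eq:couple}
d\tilde w=dw+\mathbf e\big[(\cos\alpha-1)\,\mathbf e^Tdw+\sin\alpha\,dw'\big].
\end{equation}
By L\'evy's characterization, $\tilde w$ is a Brownian motion. The added term vanishes for $|\zeta|\le r$, so its coefficients are Lipschitz in $\zeta$.

Given a root $z$ and a flow $\mu$, the controller ${\tt Control}(\mu,z)$ draws $Y(0)$ from $\Phi(\cdot-z)$. At time zero, and at each ring of an independent Poisson clock of rate $\kappa-\lambda$, it calls ${\tt Choose}(\mu,Y(t))$, without a cap. If the answer is a move $(y,i)$, it applies $u_i$ and uses sample $i$ in~\eqref{eq:guide} until the next ring. After a stop or an abort, it applies a fixed control forever. Between rings, the equations have Lipschitz coefficients before and after the exit time, so this defines an admissible control. From the initial state $x$, iFlow uses ${\tt Control}(\mu^{z(x)},z(x))$.

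As described, the controller reads the noise $w$. Observing the state is enough if it can evaluate $f$ and $F$ along the trajectory. It then replaces $dw$ by $F^+(dx-f\,dt)+(I-F^+F)\,dw''$, where $F^+$ is the pseudoinverse and $w''$ is an auxiliary Brownian motion. This is again a Brownian motion, and it drives the same trajectory.

\section{Analysis}\label{sec:analysis}

In the four lemmas below, A1--A3 hold and the samples are $\delta$-dense with $\delta\le\delta_0$. The first lemma compares a trajectory with any guide that uses nearby samples. We will use it in both directions.

\begin{lemma}\label{lem:track}
Let $x(\cdot)$ be the trajectory of an admissible control $u$. Let $Y$ obey~\eqref{eq:guide} up to a stopping time $\sigma$, for a progressively measurable index $i(\cdot)$. Suppose that $|x(0)-Y(0)|\le5\delta$ and that, for $t<\sigma$,
\[
Y(t)\in S,\qquad |z_{i(t)}-Y(t)|+|u_{i(t)}-u(t)|\le5\delta .
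\]
Then
\[
\Big|J_u(x(0))-\EE\Big[\int_0^\sigma e^{-\lambda t}g_{i(t)}\,dt+e^{-\lambda\sigma}h(Y(\sigma))\Big]\Big|
\le C\delta^s+C\,\EE\big[e^{-\lambda\sigma}|\psi(Y(\sigma))|\big].
\]
\end{lemma}

The next two lemmas pass from a flow to its chain, and from the chain to the original system.

\begin{lemma}\label{lem:chain}
For every flow $\mu$ and every nonempty $Z'\subseteq Z$,
\[
\frac1{|Z'|}\sum_{z\in Z'}\Jup_\mu(z)\le\max_vG_{Z'}(\mu,v)+\delta .
\]
\end{lemma}

\begin{lemma}\label{lem:sound}
Let $x,z\in S$ with $|x-z|\le2\delta$. For every flow $\mu$, the cost of ${\tt Control}(\mu,z)$ from $x$ is at most $\Jup_\mu(z)+C\delta^s$.
\end{lemma}

Conversely, the $\tO(n)$ options suffice to carry a near-optimal flow.

\begin{lemma}\label{lem:complete}
Let $x,z\in S$ with $|x-z|\le2\delta$. There is a flow $\mu$ with $\max_vG_z(\mu,v)\le J^*(x)+C\delta^s$.
\end{lemma}

These lemmas give the main estimate, which holds for any dense set of samples.

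\begin{theorem}\label{thm:solve}
Assume A1--A3, and let $n$ samples be $\delta$-dense with $\delta\le\delta_0$. Then ${\tt Solve}$ uses time $\tO(n\delta^{-3}+\delta^{-d-4})$ and space $\tO(n)$. With probability at least $1-\delta$, the following hold simultaneously for all $x\in S$:
\begin{itemize}
\item[i.] $|\Jhat(z(x))-J^*(x)|\le C\delta^s$;
\item[ii.] the cost of ${\tt Control}(\mu^{z(x)},z(x))$ from $x$ is at most $J^*(x)+C\delta^s$.
\end{itemize}
\end{theorem}

For uniform random samples, we obtain the anytime guarantee.

\begin{theorem}\label{thm:anytime}
Assume A1--A3. Let $q=3$ if $m\ge1$, and $q=4$ if $m=0$. Iteration $n$ of iFlow takes time $\tO(n^{q/D})$ and space $\tO(n)$. With probability one, for all sufficiently large $n$,
\[
\sup_{x\in S}|J_n(x)-J^*(x)|\le C\Big(\frac{\log n}{n}\Big)^{s/D},
\]
and from every $x\in S$ the published controller costs at most $J^*(x)+C(\log n/n)^{s/D}$.
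\end{theorem}

In particular, accuracy $\epsilon$ is reached with $\tO(\epsilon^{-D/s})$ samples and space, in total time $\tO(\epsilon^{-(D+q)/s})$. The last theorem shows that the error rate cannot be improved and that the time exponent is at least $D/s$. Its proof is the standard hidden-bump argument.

\begin{theorem}\label{thm:lower}
Fix $d,U,s,\lambda$, and let $S$ be the unit ball. There are $f,F,h$ satisfying A1, A2 and A3(a), and a constant $c>0$, with the following properties for all large $n$. Here $g$ ranges over functions with $|g|\le1$ and $s$-H\"older constant at most one.
\begin{itemize}
\item[i.] For every randomized algorithm that evaluates the data at no more than $n$ adaptively chosen points, there is a $g$ for which the uniform error in $J^*$ is at least $c\,n^{-s/D}$ with probability at least $1/3$.
\item[ii.] For every estimator based on $n$ independent uniform samples, the same holds with error $c(\log n/n)^{s/D}$.
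\end{itemize}
\end{theorem}

\section{Conclusions}\label{sec:concl}

Under A1--A3, a diffusion with controlled noise can be optimized to the accuracy of its samples, in nearly linear space and with time $\tO(n^{4/D})$ per sample. For Lipschitz data, this determines the exponent of the computational complexity to within an additive constant that does not depend on the dimension.

Several questions remain. We do not know whether the additive $3$ or $4$ can be removed. Our lower bound uses degenerate noise, and we claim no optimality within the nondegenerate subclass. The controller has memory, and it would be useful to have a Markov policy with the same guarantee. Finally, the constants and logarithmic factors grow quickly with $d$, and the algorithm has not been tested numerically.

\appendix
\section*{Appendix}

\section{Notations and Preliminaries}

A quantity is \emph{negligible} if it is $O(\delta^k)$ for every $k$, uniformly over the samples, flows and points involved. We write $A\simeq B$ when $A-B$ is negligible. By the choice of $\ell$, the product of $e^{-c\ell}$ and any fixed power of $1/\delta$ is negligible.

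Since $|\sech'|\le\sech$ and $|\sech''|\le\sech$, every multi-index $\nu$ with $|\nu|\le2$ satisfies
\begin{equation}\label{eq:deriv}
|\partial^\nu\varphi|\le\omega^{-2}\varphi .
\end{equation}
We also have $\varphi(x)+\Phi(x)\le C\omega^{-d}e^{-|x|/(2\omega)}$, and $\delta/\omega=\ell$. So the parts of $\partial^\nu\varphi$ and $\Phi$ in $\{|x|>\delta\}$ are negligible in the supremum norm, in $L^1$, and when summed over any translate of $\Lambda$. A flow has mass at most $M$, so adding or removing tildes causes only negligible errors in each of these senses.

With $\hat p(\xi)=\int e^{\mathrm i\xi\cdot x}p(x)\,dx$, we have $\hat\varphi(\xi)=\prod_j\sech(\pi\omega\xi_j/2)$. Therefore
\begin{equation}\label{eq:fourier}
|\widehat{\partial^\nu\varphi}(\xi)|+|\hat\Phi(\xi)|\le C\omega^{-2}e^{-\omega|\xi|},\qquad|\nu|\le2 .
\end{equation}

\begin{lemma}\label{lem:lattice}
For all $x,x'\in\R^d$ and $|\nu|\le2$,
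\begin{equation}\label{eq:alias}
\eta^d\sum_{y\in\Lambda}\varphi(y-x')\simeq1,\qquad
\eta^d\sum_{y\in\Lambda}\partial^\nu\varphi(x-y)\,\varphi(y-x')\simeq\partial^\nu\Phi(x-x').
\end{equation}
Moreover, $R=R_{Z',\mu}$ satisfies $\|R\|_{L^1}\le C\eta^d\sum_{x\in\Lambda}|\widetilde R(x)|$, up to a negligible term.
\end{lemma}

\begin{proof}
For a Schwartz function $p$, Poisson summation gives
\[
\Big|\eta^d\sum_{y\in\Lambda}p(y)-\int p\Big|\le\sum_{k\in\Z^d\setminus\{0\}}|\hat p(2\pi k/\eta)|.
\]
For the first sum in~\eqref{eq:alias}, apply~\eqref{eq:fourier} and $\omega/\eta=\ell$. For the second sum, the transform of the product is a convolution, so
\[
|\hat p(\xi)|\le C\omega^{-4}\int e^{-\omega|\xi'|-\omega|\xi-\xi'|}\,d\xi'\le C\omega^{-4-d}e^{-\omega|\xi|/2}.
\]
The error is thus at most $C\omega^{-4-d}e^{-\pi\ell}$.

For the last claim, fix a Schwartz function $\chi$ whose transform equals $1$ on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. Let $Ip(x)=\sum_{y\in\Lambda}p(y)\chi((x-y)/\eta)$. The operator $I$ is bounded in the supremum norm, uniformly in $\eta$. By Poisson summation, it fixes every plane wave with frequency in $[-1/\eta,1/\eta]^d$. Fourier inversion and~\eqref{eq:fourier} give
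\[
\sup|R-IR|\le C\int_{|\xi|>1/\eta}|\hat R(\xi)|\,d\xi\simeq0 .
\]
Integrate this over the unit neighborhood of $S$, outside which $R$ has negligible $L^1$ norm. Finally, $\|IR\|_{L^1}\le\|\chi\|_{L^1}\,\eta^d\sum_{y\in\Lambda}|R(y)|$, and $R$ may be replaced by $\widetilde R$ in this sum.
\end{proof}

\section{Proof of Lemma~\ref{lem:step}}

By~\eqref{eq:deriv}, $|\cL_i^*\varphi|\le C\omega^{-2}\varphi\le\frac\kappa2\varphi$ once $\ell\ge2C$. Also $\int\cL_i^*\varphi=0$. This proves the first claim.

Let $\Psi(\xi)=-\mathrm i\,\xi\cdot f_i+\frac12|F_i^T\xi|^2$, so that $\cL_ie^{\mathrm i\xi\cdot x}=-\Psi(\xi)e^{\mathrm i\xi\cdot x}$. Then
\[
\hat\pi_i(\xi)=\Big(1+\frac{\Psi(\xi)}\kappa\Big)\hat\varphi(\xi),\qquad
\EE\, e^{\mathrm i\xi\cdot\Delta_i}=\EE\, e^{-T\Psi(\xi)}=\frac{\kappa}{\kappa+\Psi(\xi)} .
\]
The product is $\hat\varphi(\xi)$. \qed

\section{Proof of Lemma~\ref{lem:track}}

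Let $r=5\delta$, $\zeta=x-Y$ and $\vartheta=\tau\wedge\sigma$. Before $\vartheta$, the differences $f^\circ=f(x,u)-f_{i(t)}$ and $F^\circ=F(x,u)-F_{i(t)}$ have norm at most $L(|\zeta|+r)$. Up to $\vartheta$, we have $|\zeta|\le\operatorname{diam}S+1$. We first show that
\begin{equation}\label{eq:close}
\EE\big[e^{-\lambda\vartheta}|\zeta(\vartheta)|\big]+\EE\int_0^\vartheta e^{-\lambda t}|\zeta(t)|^s\,dt\le Cr^s .
\end{equation}

\subsection*{S1: Strong discount}
Assume A3(a). Choose a constant $A$ so large that $L'=(1+1/A)L$ satisfies $\lambda':=s(L'+L'^2/2)<\lambda$. Let $Q=A^2r^2+|\zeta|^2$. Then $|f^\circ|$ and $|F^\circ|$ are at most $L'Q^{1/2}$, so the drift of $Q$ is at most $(2L'+L'^2)Q$. By It\^o's formula and concavity, the drift of $Q^{s/2}$ is at most $\lambda'Q^{s/2}$. Hence
\[
\EE\big[e^{-\lambda\vartheta}Q(\vartheta)^{s/2}\big]+(\lambda-\lambda')\,\EE\int_0^\vartheta e^{-\lambda t}Q^{s/2}\,dt\le Cr^s .
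\]
Since $|\zeta|\le C|\zeta|^s\le CQ^{s/2}$, this gives~\eqref{eq:close}.

\subsection*{S2: Nondegenerate noise}
Assume A3(b). By~\eqref{eq:couple},
\[
d\zeta=f^\circ dt+F^\circ dw-F_i\mathbf e\,\big[(\cos\alpha-1)\mathbf e^Tdw+\sin\alpha\,dw'\big].
\]
The vector $F_i\mathbf e$ is parallel to $\zeta$ and has length at least $\sqrt{c_0}$. So the total variance rate of $\zeta$ in the directions orthogonal to $\zeta$ is at most $|F^\circ|^2$. Let $\Sigma$ be the variance rate along $\zeta$. If $|\zeta|\le r$, then $\Sigma\le|F^\circ|^2$. If $|\zeta|\ge2r$, then $\Sigma\ge c_0$, because of the $dw'$ term.

Let $\chi_0$ be smooth and nondecreasing, with $\chi_0(t)=t$ near $0$ and $\chi_0=1$ on $[1,\infty)$. For a constant $K$ chosen below, define $H$ by $H(0)=0$ and $H'(t)=\chi_0(t/r)e^{-Kt}$. The function $H(|\zeta|)$ is $C^2$ in $\zeta$, and its drift is at most
\[
H'\,|f^\circ|+\frac{H'}{2|\zeta|}|F^\circ|^2+\frac12H''\,\Sigma .
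\]
If $|\zeta|\le r$, this is at most $Cr$, since $H'\le1$, $H'/|\zeta|\le C/r$ and $H''\le C/r$. If $|\zeta|\ge r$, then $H''=-KH'$, and the drift is at most $H'\cdot(C_1|\zeta|-K\Sigma/2)$, where $C_1=2L+2L^2$.

Choose $K$ with $Kc_0/2\ge C_1\operatorname{diam}S+1$. Then the drift is at most $Cr-c\,\mathbf 1\{|\zeta|\ge2r\}$ in all cases. Since $H\ge0$ and $H(|\zeta(0)|)\le r$,
\[
\EE\big[e^{-\lambda\vartheta}H(|\zeta(\vartheta)|)\big]+c\,\EE\int_0^\vartheta e^{-\lambda t}\mathbf 1\{|\zeta|\ge2r\}\,dt\le Cr .
\]
Now~\eqref{eq:close} follows from $|\zeta|\le r+CH(|\zeta|)$ and $|\zeta|^s\le(2r)^s+C\,\mathbf 1\{|\zeta|\ge2r\}$.

\subsection*{S3: Comparison of costs}
Before $\vartheta$, the two cost rates differ by at most $C(|\zeta|+r)^s$. By~\eqref{eq:close}, this contributes at most $Cr^s$.

For $t<\sigma$, the coefficients of the guide are within $Lr$ of those at $(Y(t),u(t))$. Thus A2 gives $(\cL_{i(t)}\psi-\lambda\psi)(Y(t))\le-\frac12$ for small $\delta$. On $\{\vartheta<\sigma\}$, the guide stays in $S$, where $\psi\ge0$. It\^o's formula therefore gives
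\[
\EE\Big[\int_\vartheta^\sigma e^{-\lambda t}dt\,\Big|\,\mathcal F_\vartheta\Big]\le2e^{-\lambda\vartheta}|\psi(Y(\vartheta))| .
\]
Next apply It\^o's formula to $e^{-\lambda t}h(Y(t))$ on $[\vartheta,\sigma]$. Since $g_i+\cL_ih-\lambda h$ is bounded, the conditional cost of the guide from time $\vartheta$ on differs from $e^{-\lambda\vartheta}h(Y(\vartheta))$ by at most $Ce^{-\lambda\vartheta}|\psi(Y(\vartheta))|$. The same argument applies to $x$ on $[\vartheta,\tau]$.

If $\vartheta=\tau<\infty$, then $\psi(x(\vartheta))=0$. Otherwise $\vartheta=\sigma$. Since $h$ and $\psi$ are Lipschitz, on $\{\vartheta<\infty\}$ we get
\[
|h(x(\vartheta))-h(Y(\vartheta))|+\psi(x(\vartheta))+|\psi(Y(\vartheta))|\le C|\zeta(\vartheta)|+2|\psi(Y(\sigma))|\,\mathbf 1\{\sigma<\tau\}.
\]
Multiply by $e^{-\lambda\vartheta}$, take expectations, and use~\eqref{eq:close}. \qed

\section{Proof of Lemma~\ref{lem:chain}}

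Write $W=W_\mu$. The expected number of moves is at most $\kappa/\lambda$, and each costs at most $\sup|g|/\kappa$ in absolute value. So $|W|\le2\ell$ for small $\delta$. Conditioning on the first step gives, for every $x$,
\[
\sum_a\mu_a\tilde p_a(x)W(x)=\sum_a\mu_a\tilde p_a(x)c_a+\beta\sum_{\text{moves }a=(y,i)}\mu_a\tilde p_a(x)\,\EE\, W(x+\Delta_i).
\]
Both sides vanish where $P(x)=0$. Integrate in $x$ and remove the tildes. For a move, Lemma~\ref{lem:step} gives $\beta\int p_a(x)\,\EE\, W(x+\Delta_i)\,dx=\int q_aW$. Hence
\[
\int W\sum_a\mu_a(p_a-q_a)\simeq\sum_a\mu_ac_a,\qquad\text{that is,}\qquad
\Jup_\mu(z)\simeq\sum_a\mu_ac_a+\int WR_{z,\mu}.
\]
Average over $z\in Z'$. By Lemma~\ref{lem:lattice}, up to a negligible term,
\[
\int WR_{Z',\mu}\le2C\ell\,\eta^d\sum_{x\in\Lambda}|\widetilde R_{Z',\mu}(x)|\le\ell^2\eta^d\sum_{x\in\Lambda}|\widetilde R_{Z',\mu}(x)| .
\]
The right side is the penalty in $\max_vG_{Z'}(\mu,v)$. The negligible terms total at most $\delta$ when $\delta_0$ is small. \qed

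\section{Proof of Lemma~\ref{lem:sound}}

Let $\sigma$ be the time at which the controller stops or aborts. Charge the guide at rate $g_{i(t)}$ before $\sigma$, and charge it $h(b_k)$ at a stop $(y,k)$ or $\ell$ at an abort. Discount all charges at rate $\lambda$.

The process $\tilde w$ is a Brownian motion and the clock is a Poisson process in a common filtration. After each ring, their increments are therefore independent of each other and of the past. If $T'$ is exponential with rate $\kappa-\lambda$ and $V$ is bounded and measurable, then
\[
\EE\int_0^{T'}e^{-\lambda t}dt=\frac1\kappa,\qquad
\EE\big[e^{-\lambda T'}V(f_iT'+F_i\tilde w(T'))\big]=\beta\,\EE\, V(\Delta_i).
\]
So the expected charge from a given point satisfies the same one-step equation as $W_\mu$. That equation has a unique bounded solution, since $\beta<1$. The expected charge of the guide is thus $\Jup_\mu(z)$.

We discard two rare events. The first is $|Y(0)-z|>\delta$, which has negligible probability. For the second, let $\sigma'$ be the first time at which the guide is at distance $\delta$ from its position at the start of the current holding period. A period is longer than $\omega^2$ with probability at most $Ce^{-\ell}$. Within time $\omega^2$, the guide travels distance $\delta=\ell\omega$ with probability at most $Ce^{-c\ell^2}$. The expected discounted number of periods is at most $\sum_{j\ge0}\beta^j=\kappa/\lambda$. Hence $\EE[e^{-\lambda\sigma'};\sigma'<\sigma]\simeq0$. All conditional expected costs are $O(\ell)$, so both events have a negligible effect.

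Condition on a value of $Y(0)$ within $\delta$ of $z$. We check the hypotheses of Lemma~\ref{lem:track} with the stopping time $\sigma\wedge\sigma'$. First, $|x-Y(0)|\le3\delta$. Next, the site $y$ of a move $(y,i)$ is farther than $7\delta$ from $\partial S$ and is within $3\delta$ of $z_i\in S$. So the ball of radius $7\delta$ around $y$ lies in $S$. During that move and before $\sigma'$, the guide is within $2\delta$ of $y$. Thus $Y(t)\in S$, $|Y(t)-z_i|\le5\delta$ and $u(t)=u_i$.

By Lemma~\ref{lem:track}, the true cost is at most $C\delta^s$ plus the cost of the guide with terminal charge $h(Y)+C|\psi(Y)|$. At a stop $(y,k)$, we have $|Y(\sigma)-b_k|\le13\delta$, so this terminal charge is at most $h(b_k)+C\delta$. At an abort, it is at most a constant, and hence at most $\ell$. At $\sigma'<\sigma$, its contribution is negligible. The true cost is therefore at most $\Jup_\mu(z)+C\delta^s$. \qed

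\section{Proof of Lemma~\ref{lem:complete}}

\subsection*{S1: A guide that follows a good control}
Take an admissible control $u$, defined for all times, with $J_u(x)\le J^*(x)+\delta$. Enlarge the probability space to carry $w'$ if necessary. We construct a guide from $Y(0)=z$, stopped at
\[
\sigma=\inf\{t:\dist(Y(t),\partial S)\le10\delta\}.
\]
Keep a reference point $\bar Y$, initially $z$, and reset it to $Y(t)$ whenever $|Y(t)-\bar Y|$ reaches $\delta$. Let $i(t)$ be the first index with $|z_i-\bar Y|\le\delta$ and $|u_i-u(t)|\le\delta$. Between resets, \eqref{eq:guide} has progressively measurable coefficients that are bounded and Lipschitz in $Y$, so it has a unique solution. The resets do not accumulate, because the coefficients are bounded.

For $t<\sigma$, we have $Y(t)\in S$ and $|z_{i(t)}-Y(t)|\le2\delta$. If $\sigma<\infty$, let $k^*$ be the first index with $|b_{k^*}-Y(\sigma)|\le11\delta$. Then $|\psi(Y(\sigma))|+|h(Y(\sigma))-h(b_{k^*})|\le C\delta$. Lemma~\ref{lem:track} gives
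\begin{equation}\label{eq:goodguide}
\EE\Big[\int_0^\sigma e^{-\lambda t}g_{i(t)}\,dt+e^{-\lambda\sigma}h(b_{k^*})\Big]\le J^*(x)+C\delta^s .
\end{equation}

\subsection*{S2: The flow of the guide}
For all $y\in\Lambda$, all interior indices $i$ and all boundary indices $k$, define
\begin{align*}
\mu_{(y,i)}&=\kappa\eta^d\,\EE\int_0^\sigma e^{-\lambda t}\,\mathbf 1\{i(t)=i\}\,\varphi(y-Y(t))\,dt,\\
\mu_{(y,k)}&=\eta^d\,\EE\big[e^{-\lambda\sigma}\,\mathbf 1\{k^*=k\}\,\varphi(y-Y(\sigma))\big].
\end{align*}
Suppose that $t<\sigma$ and $|y-Y(t)|\le\delta$. Then $|y-z_{i(t)}|\le3\delta$ and $\dist(y,\partial S)>9\delta$, so $(y,i(t))$ is a move. Similarly, if $|y-Y(\sigma)|\le\delta$, then $(y,k^*)$ is a stop. The pairs that are not options therefore have negligible total weight. We delete them to obtain $\mu$, but may keep them in the computations below.

By the first part of~\eqref{eq:alias}, the total mass of $\mu$ is at most $\kappa/\lambda+1$ plus a negligible term. So $\mu$ is a flow. For the same reason, $\sum_a\mu_ac_a$ differs negligibly from the left side of~\eqref{eq:goodguide}.

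For a move $a=(y,i)$, we have $q_a-p_a=\kappa^{-1}(\cL_i^*\varphi-\lambda\varphi)(\cdot-y)$. The second part of~\eqref{eq:alias} now gives, uniformly in $x'\in\R^d$,
\[
R_{z,\mu}(x')\simeq\Phi(x'-z)+\EE\int_0^\sigma e^{-\lambda t}(\cL_{i(t)}^*\Phi-\lambda\Phi)(x'-Y(t))\,dt-\EE\big[e^{-\lambda\sigma}\Phi(x'-Y(\sigma))\big].
\]
The right side is zero, by It\^o's formula for $e^{-\lambda t}\Phi(x'-Y(t))$. So $\widetilde R_{z,\mu}$ is uniformly negligible. It is supported in a fixed bounded set, and hence $\ell^2\eta^d\sum_{x'\in\Lambda}|\widetilde R_{z,\mu}(x')|\simeq0$. Together with~\eqref{eq:goodguide}, this proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:solve}}

The time and space bounds are~\eqref{eq:cost}. We first bound the simulation error. The number of moves in a run is dominated by a geometric variable of mean $\kappa/\lambda$, so the total payment has second moment $O(\ell^2)$. By Chebyshev's inequality, each average in ${\tt Evaluate}$ is within $\delta$ of $\Jup_\mu(z)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be within $\delta$ with probability at most $e^{-\ell/8}$. A given run or rejection loop reaches its cap with probability at most $Ce^{-c\ell}$. These bounds hold conditionally on the earlier rounds, and the number of runs and loops is polynomial in $1/\delta$. So with probability at least $1-\delta$, every call satisfies
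\[
|\Jhat(z)-\Jup_\mu(z)|\le\delta .
\]
Assume that this event occurs.

Consider one round, with output $(\mu,\Jlo)$. Let $z\in Z'$, and let $x\in S$ be within $2\delta$ of $z$. Write $J^{\rm c}(x)$ for the cost of ${\tt Control}(\mu,z)$ from $x$. Lemmas~\ref{lem:complete} and~\ref{lem:sound} give a constant $C_2$ such that
\begin{equation}\label{eq:sandwich}
\Jlo(z)-C_2\delta^s\le J^*(x)\le J^{\rm c}(x)\le\Jhat(z)+C_2\delta^s .
\end{equation}
Let $\Gamma(z)=\Jhat(z)-\Jlo(z)+2C_2\delta^s$ be the difference between the two ends. Taking $x=z$ shows that $\Gamma(z)\ge0$. By Lemma~\ref{lem:chain} and~\eqref{eq:gap},
\[
\frac1{|Z'|}\sum_{z\in Z'}\Gamma(z)\le3\delta+2C_2\delta^s .
\]
If $z$ is removed in this round, then at least half of the roots in $Z'$ have a value of $\Gamma$ that is at least $\Gamma(z)$. Since $\Gamma\ge0$, it follows that $\Gamma(z)\le6\delta+4C_2\delta^s$. By~\eqref{eq:sandwich}, the numbers $J^*(x)$, $J^{\rm c}(x)$ and $\Jhat(z)$ are then within $C\delta^s$ of one another.

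Every root is removed in some round, and $|x-z(x)|\le2\delta$ for all $x\in S$. This proves both claims. \qed

\section{Proof of Theorem~\ref{thm:anytime}}

The boundary of $S$ is $C^2$. So a ball of radius $\delta/2$ centered in $S\times U$ has sampling probability at least $c\delta^D$, and such a ball centered in $\partial S$ has boundary sampling probability at least $c\delta^{d-1}\ge c\delta^D$. Both sets are covered by $O(\delta^{-D})$ such balls, and the samples are $\delta$-dense if every ball in the two covers is hit. Hence the samples of the first $n$ iterations fail to be $\delta_n$-dense with probability at most $C\delta_n^{-D}n^{-c\gamma^D}$. This is summable in $n$ when $\gamma$ is large.

Also $\sum_j\delta_{2^j}<\infty$. By the Borel--Cantelli lemma, the conclusions of Theorem~\ref{thm:solve} hold almost surely for all but finitely many calls of ${\tt Solve}$. The solution in use at iteration $n$ was started at an iteration $2^j\ge n/4$, which gives the error bounds.

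Finally, divide the time in~\eqref{eq:cost} by $2^j$. The time per iteration is $\tO(n^{3/D}+n^{(4-m)/D})=\tO(n^{q/D})$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Take $f=0$, $h=0$ and $F(x,u)=L_0(|x|-\frac12)_+I$, with $L_0>0$ small enough for A3(a). The noise is nondegenerate near $\partial S$, so A2 holds. A state with $|x|<\frac12$ never moves, and so $J^*(x)=\lambda^{-1}\min_ug(x,u)$ there.

If $m=0$, we use functions $g$ that do not depend on $u$. In either case we regard $g$ as a function on a subset of $\R^D$. Consider disjoint open cubes of side $\rho$ in $\{|x|<\frac12\}\times[0,1]^m$. For a union $B$ of such cubes, let $g_B=-\dist(\cdot,\R^D\setminus B)^s$. This function has $s$-H\"older constant at most one and vanishes outside $B$. At the center of each cube of $B$, it takes its minimum value $-(\rho/2)^s$. Put $\epsilon=(\rho/2)^s/(2\lambda)$.

(i) Take $4n$ cubes, with $\rho=c\,n^{-1/D}$. When the algorithm is run on $g=0$, some cube $B$ is queried with probability at most $1/4$. Run it on $0$ and on $g_B$ with the same random seed. The two outputs agree with probability at least $3/4$, while the two optimal costs differ by $2\epsilon$ at some state. If each run had error below $\epsilon$ with probability at least $2/3$, then all three events would occur together with probability at least $1-\frac14-\frac13-\frac13>0$. This is impossible.

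(ii) Take $K\ge c\rho^{-d}$ cubes whose projections to the state space are disjoint, with $\rho=c_1(\log n/n)^{1/D}$. A sample falls in a given cube with probability $p=C\rho^D$. If $c_1$ is small, the expected number $K(1-p)^n$ of empty cubes tends to infinity. The events that two given cubes are empty are negatively correlated, since $(1-2p)^n\le(1-p)^{2n}$. By Chebyshev's inequality, some cube is empty with probability tending to one.

Now include each cube in $B$ independently with probability $1/2$. Given the observations, the first empty cube belongs to $B$ with probability $1/2$. Its membership changes $J^*$ by $2\epsilon$ at the state coordinate of its center. So, on average over $B$, the error is at least $\epsilon$ with probability at least $\frac12-o(1)$. The same then holds for some fixed $B$. \qed

\end{document}
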